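# On the optimal error rates for antidistinguishing quantum channels: exponential, doubly exponential, or zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** To antidistinguish a finite set of quantum channels is to query an unknown member of the set and then name a member that it is not. The task contains both quantum state exclusion and binary channel discrimination. Mishra, Nussbaum, and Wilde asked how its error probability behaves as the number of queries grows.

In this paper, we find the order of decay of the optimal adaptive error probability for every finite ensemble of finite-dimensional channels that are not all equal. After $n$ queries, for large $n$, the error is $\exp(-\Theta(n))$, or $\exp(-\Theta(q^n))$ for an integer $q\ge2$, or exactly zero. Linear algebra on the Kraus operators of a single use determines both the regime and $q$. Every $q\ge2$ occurs already for two channels, which contradicts a published dichotomy for channel discrimination. For general strategies with indefinite causal order, the first regime persists and the other two both give zero error. In particular, we exhibit two qubit measurements that a process matrix distinguishes perfectly with two queries, although no finite adaptive strategy does. The constants hidden in $\Theta$ remain undetermined.

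## 1. Introduction

Antidistinguishability, or exclusion, is the task of ruling out one of several hypotheses. It is central to the Pusey–Barrett–Rudolph theorem [PBR12], which uses the fact that nonorthogonal states can be excluded without error. The study of its error exponents began in [MNW24]. That work solved the classical problem, bounded the exponent for quantum states, and proposed the asymptotic problem for quantum channels.

For channels, the experimenter may keep a quantum memory and let each input depend on earlier outputs. Before looking for an error exponent, one therefore has to know on what scale the error decays. We answer this question for all finite ensembles. The answer includes a doubly exponential regime, which occurs neither for quantum states nor for finite classical channels.

As an illustration, consider two devices, labelled $\pm$, that measure a qubit. On both, outcome $0$ has effect $\frac15|0\rangle\langle0|$. Outcome $1$ has effect $\frac15|u^\pm\rangle\langle u^\pm|$, where $|u^\pm\rangle=|0\rangle\pm|1\rangle/\sqrt2$. With the remaining probability, the device announces its label. For every pure input, possibly entangled with a memory, some outcome leaves the memory in the same state under both hypotheses. Thus no finite number of adaptive queries gives certainty. Nevertheless, $n\ge2$ queries achieve an error probability of at most $5^{-2^{n-2}}$.

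### 1.1 Contributions

All results concern finitely many channels between finite-dimensional systems.

- We classify the optimal adaptive error probability into three regimes by single-use criteria, and we identify the exact base $q$ of the doubly exponential regime (Theorem 4). For every $r\ge2$ and $q\ge2$, some ensemble of $r$ channels has base $q$ (Example 5).
- We give a single-letter upper bound on the error exponent that is finite exactly when the exponent is finite. This holds with or without a definite causal order (Theorems 4 and 6).
- We characterize perfect antidistinguishability by finitely many queries under indefinite causal order (Theorem 4). Two such queries can suffice where no finite number of adaptive queries does (Proposition 16).
- We extend the classification into three regimes to $m$-channel exclusion for distinct channels, without identifying the base (Corollary 17).

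We do not compute the exponent in the exponential regime. That problem contains the open problem for states posed in [MNW24].

### 1.2 Literature review

Ji, Mishra, Mosonyi, and Wilde [JMMW24] found the exclusion exponent for classical channels, extending [Hay09]. For quantum channels, they bounded it by a Belavkin–Staszewski radius. That bound also holds under indefinite causal order [JMMW24, HW26], but it can be infinite when the exponent is finite. Exclusion of pure states with many copies is treated in [JMMW24, RGG+26], and single-query exclusion of channels in [VR26].

The closest earlier work is that of Duan, Feng, and Ying [DFY09], who characterized the pairs of channels that finitely many adaptive queries distinguish perfectly. For $r=2$, the criterion in Theorem 4(c) is theirs. Our two invariants are modelled on their span condition and their iterative test for disjointness. The idea of reducing an overlap and then removing it in a final coherent step is also theirs.

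Yu and Zhou [YZ21] stated that two channels are either perfectly distinguishable with finitely many uses or have a finite Chernoff exponent. Example 5 contradicts this statement. For that reason, Appendix A checks the simplest case by a direct calculation that is independent of our general proof.

Advantages of adaptivity are known from [HHLW10]. Advantages of indefinite causal order at a fixed number of queries are known from [Chi12, BMQ21, AMP24]. Doubly exponential behavior also appears in Gaussian feedback coding [SK66] and, through iterated square roots, in error bounds for semi-definite programs [Stu00]. Our mechanism resembles the latter.

### 1.3 Paper organization

Section 2 contains the definitions, and Section 3 states the classification. We prove the lower bounds on the error probability in Section 4 and construct matching strategies in Section 5. Section 6 gives the two-query process, and Section 7 treats $m$-channel exclusion.

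## 2. Mathematical background

### 2.1 Quantum channels and Kraus spaces

Let $A$ and $B$ be finite-dimensional Hilbert spaces, and set $d:=\dim A$. For an operator $K:A\to B$, write $|K\rangle\!\rangle:=\sum_i|i\rangle\otimes K|i\rangle$. Then

$$\operatorname{Tr}_B|K\rangle\!\rangle\langle\!\langle L|=(L^\dagger K)^T,\qquad (Y^T\otimes I)|K\rangle\!\rangle=|KY\rangle\!\rangle. \tag{1}$$

A channel $\mathcal N$ with Kraus operators $K_a$ has Choi operator $J=\sum_a|K_a\rangle\!\rangle\langle\!\langle K_a|$. The Choi operators of channels are exactly the operators $J\ge0$ with $\operatorname{Tr}_BJ=I$.

The *Kraus space* of $\mathcal N$ is the span of the $K_a$. Equivalently, it is the set of $K$ with $|K\rangle\!\rangle\in\operatorname{supp}J$. If $|K\rangle\!\rangle\langle\!\langle K|\le J$, then $\mathcal N-K(\cdot)K^\dagger$ is completely positive and $\|K\|\le1$.

For an operator $Y$ on $A^{\otimes n}$, set $\widehat Y:=Y\otimes I_{B^{\otimes n}}$. We reorder tensor factors as needed. Whenever $\operatorname{Tr}_BZ_k=I$ for all $k$, we have

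$$\operatorname{Tr}[\widehat Y(Z_1\otimes\cdots\otimes Z_n)]=\operatorname{Tr}Y. \tag{2}$$

### 2.2 Antidistinguishability of quantum channels

Throughout, $\{(\eta_x,\mathcal N_x):x\in[r]\}$ is an ensemble of $r\ge2$ channels from $A$ to $B$. The priors $\eta_x$ are positive, with minimum $\eta_{\min}$. We write $J_x$ and $\mathcal K_x$ for the Choi operator and the Kraus space of $\mathcal N_x$.

An *adaptive strategy* prepares a state of a memory and the first input. Between uses, it applies a channel from the memory and the last output to a new memory and the next input. After $n$ uses, it measures. Its outcome probabilities have the form $\operatorname{Tr}[T_aJ^{\otimes n}]$ with $T_a\ge0$.

We use the following characterization [GW07, CDP09]. Positive semi-definite operators $T_a$ arise from an adaptive strategy if and only if there are operators $Y_k\ge0$ on $A_1B_1\cdots B_{k-1}A_k$ such that

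$$\sum_aT_a=Y_n\otimes I_{B_n},\qquad \operatorname{Tr}_{A_k}Y_k=Y_{k-1}\otimes I_{B_{k-1}}\quad(2\le k\le n),\qquad \operatorname{Tr}Y_1=1.$$

We call such a sum a *comb*. On zero uses, the only comb is the number $1$. Taking successive partial traces gives the following rule.

**Extension rule.** Let $W$ be a comb on $k$ uses. If $Y\ge0$ acts on these uses and on $\ell$ further inputs, and $\operatorname{Tr}_{A^{\otimes\ell}}Y=W$, then $Y\otimes I_{B^{\otimes\ell}}$ is a comb on $k+\ell$ uses.

A *general strategy* [OCB12, BMQ21] is a family of operators $T_a\ge0$ whose sum $W$, called a process matrix, satisfies

$$\operatorname{Tr}[W(Z_1\otimes\cdots\otimes Z_n)]=1 \tag{3}$$

for all Choi operators $Z_1,\dots,Z_n$ of channels. No causal order is imposed, and every adaptive strategy is a general strategy. The complex affine hull of the Choi operators of channels is $\{Z:\operatorname{Tr}_BZ=I\}$. Hence (3) holds for all such $Z_k$, Hermitian or not.

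**Definition 1.** The optimal adaptive and general error probabilities are

$$\operatorname{Err}^{\rm ad}_n:=\min_{T\text{ adaptive}}\sum_{x\in[r]}\eta_x\operatorname{Tr}[T_xJ_x^{\otimes n}],\qquad \operatorname{Err}^{\rm gen}_n:=\min_{T\text{ general}}\sum_{x\in[r]}\eta_x\operatorname{Tr}[T_xJ_x^{\otimes n}].$$

Here outcome $x$ asserts that the channel is not $\mathcal N_x$. Both sequences are nonincreasing, and $\operatorname{Err}^{\rm gen}_n\le\operatorname{Err}^{\rm ad}_n$.

### 2.3 Linked ensembles and depth

For $S\subseteq[r]$, set $\mathcal K_S:=\bigcap_{x\in S}\mathcal K_x$, where $\mathcal K_\emptyset$ is the space of all operators $A\to B$.

**Definition 2.** The ensemble is *linked* if, for some $S\subseteq[r]$,

$$I_A\in\operatorname{span}\{L^\dagger K:K\in\mathcal K_S,\ L\in\mathcal K_{S^c}\}. \tag{4}$$

**Definition 3.** Set $P_0:=A$. Given a subspace $P_j$ with orthogonal projection $p_j$, define

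$$\mathcal C_j:=\bigcap_{x\in[r]}\mathcal K_xp_j,\qquad P_{j+1}:=\{v\in P_j:Kv=0\text{ for all }K\in\mathcal C_j\}.$$

The *depth* $q$ is the least $j$ with $P_j=0$. If there is no such $j$, then $q:=\infty$.

The chain $(P_j)$ decreases strictly until it becomes constant, so a finite depth is at most $d$.

Condition (4) holds for $S=[r]$ if and only if $q=1$. Indeed, for this $S$, every product in (4) vanishes on $P_1$. Conversely, if $P_1=0$ and $(K_a)$ is a basis of $\mathcal K_{[r]}$, then $G=\sum_aK_a^\dagger K_a$ is invertible and $I=\sum_a(K_aG^{-1})^\dagger K_a$. In particular, an ensemble that is not linked has $q\ge2$.

## 3. The three regimes of the optimal error probability

The notation $\Theta$ refers to $n\to\infty$, with positive constants that depend on the ensemble.

**Theorem 4.** *Suppose that the channels are not all equal, and let $q$ be the depth of the ensemble.*

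*(a) If the ensemble is linked, then $-\ln\operatorname{Err}^{\rm ad}_n=\Theta(n)$ and $-\ln\operatorname{Err}^{\rm gen}_n=\Theta(n)$.*

*(b) If it is not linked and $q<\infty$, then $2\le q\le d$ and*

$$-\ln\operatorname{Err}^{\rm ad}_n=\Theta(q^n),$$

*whereas $\operatorname{Err}^{\rm gen}_n=0$ for all large $n$.*

*(c) If it is not linked and $q=\infty$, then $\operatorname{Err}^{\rm ad}_n=\operatorname{Err}^{\rm gen}_n=0$ for all large $n$.*

**Proof.** Two of the channels differ. Repeating a single-use experiment that separates them, and excluding the less likely one, gives an exponentially small error. Together with Theorem 6, this proves (a). Theorems 8, 13, and 15 prove (b), and Theorem 13 proves (c). ∎

**Remark.** States correspond to $d=1$, so regime (b) cannot occur for them. An ensemble of states is linked exactly when, for some $S$, the subspaces $\bigcap_{x\in S}\operatorname{supp}\rho_x$ and $\bigcap_{x\notin S}\operatorname{supp}\rho_x$ are not orthogonal.

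The next example realizes every base, in a way that needs all $r$ hypotheses.

**Example 5.** Fix integers $r,q\ge2$. Let $A=\mathbb C^q$, and let $B$ have orthonormal basis $|0\rangle,\dots,|q-1\rangle,|\neg1\rangle,\dots,|\neg r\rangle$. Define

$$|u_0^\pm\rangle:=|0\rangle,\qquad |u_j^\pm\rangle:=|j-1\rangle\pm\tfrac1{\sqrt2}|j\rangle\quad(1\le j<q).$$

Use the sign $+$ for $x=1$ and the sign $-$ for $x\ge2$. The channel $\mathcal N_x$ performs a measurement and records its outcome in $B$. Outcome $j$ has effect $\frac15|u_j^\pm\rangle\langle u_j^\pm|$. The remaining effect is divided equally among the outcomes $\neg y$ with $y\ne x$. It is positive definite, because $\sum_j|u_j^\pm\rangle\langle u_j^\pm|\le4I$.

Thus $\mathcal K_x$ is spanned by the operators $|j\rangle\langle u_j^\pm|$ and $|\neg y\rangle\langle v|$, for $y\ne x$ and $v\in A$. Intersections can be computed one outcome at a time.

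*The depth is $q$.* Suppose that $P_j=\operatorname{span}\{|j\rangle,\dots,|q-1\rangle\}$. The vectors $p_ju_i^+$ and $p_ju_i^-$ vanish for $i<j$, are nonzero multiples of $|j\rangle$ for $i=j$, and are linearly independent for $i>j$. No outcome $\neg y$ is shared by all channels. Hence $\mathcal C_j=\mathbb C|j\rangle\langle j|$, and the claim follows by induction.

*The ensemble is not linked.* Exchanging $S$ and $S^c$ takes adjoints in (4), so assume that $1\in S$. The case $S=[r]$ is ruled out by $q\ge2$. Otherwise, $\mathcal K_S$ and $\mathcal K_{S^c}$ share no outcome $\neg y$, and (4) would give

$$I=\sum_jc_j|u_j^-\rangle\langle u_j^+|.$$

The matrix entry $(j-1,j)$ forces $c_j=0$ for each $j\ge1$. This leaves $I=c_0|0\rangle\langle0|$, which is false.

The ensemble is therefore in regime (b). A subensemble that omits $y$ shares the outcome $\neg y$, so it has depth one and is linked.

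## 4. Lower bounds on the optimal error probability

### 4.1 Linked ensembles

For an operator $Z\ne0$ on $A\otimes B$ and a Choi operator $J$, define

$$\Delta(Z\|J):=\ln\big\|\operatorname{Tr}_B[Z^\dagger J^{-1}Z]\big\|$$

if the range of $Z$ lies in $\operatorname{supp}J$, and $\Delta(Z\|J):=\infty$ otherwise. The inverse is taken on the support. This extends the geometric Rényi channel divergence of order two [FF21] to a non-Hermitian first argument, in the spirit of the Hermitian extensions used in [MNW24, JMMW24]. Set

$$R:=\inf_{Z:\,\operatorname{Tr}_BZ=I}\ \max_{x\in[r]}\ \min\{\Delta(Z\|J_x),\Delta(Z^\dagger\|J_x)\}.$$

**Theorem 6.** *The quantity $R$ is finite if and only if the ensemble is linked. For all $n\ge1$,*

$$\operatorname{Err}^{\rm gen}_n\ge\eta_{\min}\,r^{-2}e^{-nR}.$$

**Proof.** For $S\subseteq[r]$, let

$$\mathcal V_S:=\operatorname{span}\{|K\rangle\!\rangle\langle\!\langle L|:K\in\mathcal K_S,\ L\in\mathcal K_{S^c}\}. \tag{5}$$

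An operator $Z$ belongs to $\mathcal V_S$ exactly when $\operatorname{supp}J_x$ contains the range of $Z$ for $x\in S$ and the range of $Z^\dagger$ for $x\notin S$. By (1), condition (4) says that some $Z\in\mathcal V_S$ has $\operatorname{Tr}_BZ=I$. This proves the first assertion.

Fix a general strategy and an operator $Z$ for which the objective defining $R$ is finite. By (3), some $x$ satisfies $|\operatorname{Tr}[T_xZ^{\otimes n}]|\ge1/r$. This absolute value is unchanged when $Z$ is replaced by $Z^\dagger$. We may thus assume that $Z$ attains the inner minimum for this $x$.

Put $V:=J_x^{-1/2}Z$ and $\gamma:=e^{\Delta(Z\|J_x)}$. Since $Z=J_x^{1/2}V$, the Cauchy–Schwarz inequality gives

$$r^{-2}\le\operatorname{Tr}[T_xJ_x^{\otimes n}]\,\operatorname{Tr}[T_x(V^\dagger V)^{\otimes n}].$$

Adding the positive semi-definite operator $(I-\gamma^{-1}\operatorname{Tr}_B[V^\dagger V])\otimes I/\dim B$ to $\gamma^{-1}V^\dagger V$ produces the Choi operator of a channel. By (3), the last factor is therefore at most $\gamma^n$. Optimizing over $Z$ completes the proof. ∎

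### 4.2 Ensembles of finite depth

A component that is exactly common to all output states can have arbitrarily small weight. We instead follow components that are nearly equal, and control their distance and their weight together.

**Lemma 7.** *Suppose that $q<\infty$. There is a constant $C\ge1$ with the following property, for every memory space. Let $0<\theta\le1/C$, and let $\phi,\phi_1,\dots,\phi_r$ be unit vectors of the memory and $A$ with $\|\phi_x-\phi\|\le\theta^q$. Then there are unit vectors $\psi,\psi_1,\dots,\psi_r$ such that, for all $x$,*

$$\|\psi_x-\psi\|\le C\theta,\qquad(\operatorname{id}\otimes\mathcal N_x)(|\phi_x\rangle\langle\phi_x|)\ge\theta^{2q}|\psi_x\rangle\langle\psi_x|.$$

**Proof.** For each $j<q$, choose a basis $(K_{j,l})_l$ of $\mathcal C_j$ and operators $K^x_{j,l}\in\mathcal K_x$ with $K^x_{j,l}p_j=K_{j,l}$. Scale them all by one factor so that $|K^x_{j,l}\rangle\!\rangle\langle\!\langle K^x_{j,l}|\le J_x$.

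The operator $\sum_lK_{j,l}^\dagger K_{j,l}$ is positive definite on $P_j\ominus P_{j+1}$. Hence there is $c\in(0,1]$, independent of $j$ and of the memory, such that

$$\max_l\|K_{j,l}v\|\ge c\|v\|$$

for every $v$ in the tensor product of the memory with $P_j\ominus P_{j+1}$. Set $C:=4q/c$.

Decompose $\phi=\sum_{j<q}\phi^{(j)}$ along these subspaces, and let $a_j:=\|\phi^{(j)}\|$. Choose $j$ to maximize $a_j\theta^j$. Then

$$a_i\le\theta a_j\quad(i<j),\qquad a_j\ge\theta^{q-1}/\sqrt q.$$

Choose $l$ so that $y:=K_{j,l}\phi^{(j)}$ has norm at least $ca_j$, and put $y_x:=K^x_{j,l}\phi_x$. The contraction $K^x_{j,l}$ agrees with $K_{j,l}$ on $P_j$ and vanishes on $P_{j+1}$. Therefore

$$\|y_x-y\|\le\theta^q+\sum_{i<j}a_i\le2q\theta a_j\le\tfrac12C\theta\|y\|.$$

It follows that $\|y_x\|\ge ca_j/2\ge\theta^q$. The unit vectors $\psi:=y/\|y\|$ and $\psi_x:=y_x/\|y_x\|$ satisfy

$$\|\psi_x-\psi\|\le2\|y_x-y\|/\|y\|\le C\theta.$$

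Finally, the output state dominates $|y_x\rangle\langle y_x|$ by our choice of scaling. ∎

**Theorem 8.** *If $2\le q<\infty$, then there is $b>1$ such that, for all $n\ge1$,*

$$\operatorname{Err}^{\rm ad}_n\ge\tfrac12\eta_{\min}\,b^{-8q^n}.$$

**Proof.** By enlarging the memory, we may assume that the initial state is pure and that the operations between uses are isometries. Set $b:=4rC$ and

$$\theta_k:=b^{\,1-2q^{n-k}}\qquad(1\le k\le n).$$

Then $\theta_k\le1/C$, and $\theta_{k+1}^q=b^{q-1}\theta_k\ge C\theta_k$.

Before the first use, the vectors under the $r$ hypotheses coincide. Apply Lemma 7 with $\theta_k$ at the $k$th use. Isometries preserve distances, and channels preserve operator inequalities. Hence the final state under hypothesis $x$ dominates $w|\psi_x\rangle\langle\psi_x|$, where

$$w=\prod_{k=1}^n\theta_k^{2q}\ge b^{-8q^n},\qquad\|\psi_x-\psi\|\le C\theta_n=\frac1{4r}.$$

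For any final measurement $(M_x)$,

$$\sum_x\langle\psi_x|M_x|\psi_x\rangle\ge\sum_x\big(\langle\psi|M_x|\psi\rangle-2\|\psi_x-\psi\|\big)\ge\tfrac12.$$

The error probability is thus at least $\eta_{\min}w/2$. ∎

## 5. Achievable error rates for ensembles that are not linked

We first solve the problem with operators that need not be positive. We then restore positivity by means of a preliminary stage whose inconclusive outcome is small in the operator order. The different regimes arise from the different ways of building that stage.

### 5.1 Signed strategies and their completion

Set $\nu:=2^r$.

**Lemma 9.** *Suppose that the ensemble is not linked. There are Hermitian operators $X_1,\dots,X_r$ on $\nu$ uses, and a Hermitian operator $\tau$ on $A^{\otimes\nu}$, such that*

$$X_xJ_x^{\otimes\nu}=0\quad(x\in[r]),\qquad\sum_xX_x=\widehat\tau,\qquad\operatorname{Tr}\tau=1.$$

**Proof.** Fix $S\subseteq[r]$. Since (4) fails, $I\notin\operatorname{Tr}_B\mathcal V_S$. There is therefore an operator $\sigma_S$ on $A$ with $\operatorname{Tr}\sigma_S=1$ such that $Z\mapsto\operatorname{Tr}[\widehat\sigma_SZ]$ vanishes on $\mathcal V_S$.

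Let $O_x$ project onto $\ker J_x$. The space $\mathcal V_S$ in (5) is the common kernel of the maps $Z\mapsto O_xZ$ for $x\in S$ and $Z\mapsto ZO_x$ for $x\notin S$. A linear functional that vanishes on this kernel factors through these maps. Thus, for suitable operators $C_x$,

$$\widehat\sigma_S=\sum_{x\in S}C_xO_x+\sum_{x\notin S}O_xC_x.$$

Call the $x$th summand $X_{S,x}$. It satisfies $X_{S,x}J_x=0$ if $x\in S$, and $J_xX_{S,x}=0$ if $x\notin S$.

Index the $\nu$ uses by the subsets of $[r]$, and expand

$$\bigotimes_S\widehat\sigma_S=\sum_{f:2^{[r]}\to[r]}\ \bigotimes_SX_{S,f(S)}.$$

Given $f$, define

$$S':=\{y\in[r]:\text{no }S\ni y\text{ has }f(S)=y\},\qquad x:=f(S').$$

If $x$ belonged to $S'$, then $S=S'$ would violate the defining condition. Hence $x\notin S'$, and so some $S\ni x$ has $f(S)=x$. Because of its factors at $S$ and $S'$, the term indexed by $f$ is annihilated by $J_x^{\otimes\nu}$ on both sides. Assign this term to $x$.

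Let $X_x$ be the Hermitian part of the sum of the terms assigned to $x$. Let $\tau$ be the Hermitian part of $\bigotimes_S\sigma_S$. These have the stated properties. ∎

A *partial strategy* on $k$ uses is a tuple $(N_1,\dots,N_r,F)$ of positive semi-definite operators whose sum is a comb. The outcome $F$ is inconclusive. We write $N:=\sum_xN_x$, and we call $\sum_x\eta_x\operatorname{Tr}[N_xJ_x^{\otimes k}]$ the error of the partial strategy.

**Lemma 10.** *Suppose that the ensemble is not linked. There is $\varepsilon_0>0$ such that the following holds for every partial strategy, on any number $k$ of uses, with comb $W$ and error $\delta$.*

*(i) If $F\le\varepsilon_0W$, then $\operatorname{Err}^{\rm ad}_{k+\nu}\le\delta$.*

*(ii) If $F\le\varepsilon_0V$ for some comb $V$, then $\operatorname{Err}^{\rm gen}_{k+\nu}\le\delta$.*

**Proof.** Take $X_x$ and $\tau$ from Lemma 9. Let $Q_x$ project onto $\ker J_x^{\otimes\nu}$, and let $\pi$ be the maximally mixed state on $A^{\otimes\nu}$. Define

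$$c:=\frac1{rd^\nu},\qquad G:=\widehat\pi-c\sum_xQ_x,\qquad\mu:=\max_x\|X_x\|,\qquad\varepsilon_0:=\frac c{c+\mu}.$$

Then $0\le G\le\widehat\pi$ and $X_x\ge-\mu Q_x$. In case (i), set $V:=W$. In both cases, define

$$T_x:=N_x\otimes G+c\,(V-F)\otimes Q_x+F\otimes X_x.$$

These operators are positive semi-definite, since

$$T_x\ge\big(cV-(c+\mu)F\big)\otimes Q_x\ge0.$$

Both $Q_x$ and $X_x$ annihilate $J_x^{\otimes\nu}$, and $\operatorname{Tr}[GJ_x^{\otimes\nu}]\le1$ by (2). Hence

$$\operatorname{Tr}[T_xJ_x^{\otimes(k+\nu)}]\le\operatorname{Tr}[N_xJ_x^{\otimes k}].$$

It remains to check normalization. Summing over $x$ gives

$$\sum_xT_x=V\otimes\widehat\pi+(W-V)\otimes G+F\otimes(\widehat\tau-\widehat\pi). \tag{6}$$

On a product of Choi operators of channels, the three terms contribute $1$, $0$, and $0$, by (2) and (3). This proves (ii).

If $V=W$, then (6) equals $Y\otimes I_{B^{\otimes\nu}}$ with $Y=W\otimes\pi+F\otimes(\tau-\pi)$. Here $Y\ge0$ and $\operatorname{Tr}_{A^{\otimes\nu}}Y=W$. The extension rule proves (i). ∎

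The last term of (6) lets the first block of uses influence the inputs of the second. The middle term acts in the opposite direction. This is the only place in the construction where indefinite causal order enters.

### 5.2 Perfect antidistinguishability

Set $\Pi_j:=p_j^T$, with $p_j$ as in Definition 3.

**Lemma 11.** *There are $\kappa\in(0,1)$ and operators $H_{x,j}\ge0$ on one use such that, for all $x$ and $j$,*

$$H_{x,j}J_x=0,\qquad\kappa\,\widehat\Pi_{j+1}\le\sum_xH_{x,j}\le\widehat\Pi_j.$$

**Proof.** Let $rH_{x,j}$ be the projection onto $\ker J_x\cap\operatorname{ran}\widehat\Pi_j$. Only the lower bound needs proof.

Within $\operatorname{ran}\widehat\Pi_j$, the orthogonal complement of this subspace is $\widehat\Pi_j\operatorname{supp}J_x$. By (1), it equals $\{|K\rangle\!\rangle:K\in\mathcal K_xp_j\}$. The kernel of $\sum_xH_{x,j}$ within $\operatorname{ran}\widehat\Pi_j$ is therefore $\{|K\rangle\!\rangle:K\in\mathcal C_j\}$.

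This kernel is annihilated by $\widehat\Pi_{j+1}$, because $Kp_{j+1}=0$ for $K\in\mathcal C_j$. Thus $\operatorname{ran}\widehat\Pi_{j+1}$ lies in the support of $\sum_xH_{x,j}$, which gives the bound for some $\kappa>0$. Only finitely many distinct subspaces $P_j$ occur, so one $\kappa$ serves for all $j$. ∎

We combine partial strategies as follows. Let $(N_x,F)$ be a partial strategy on $k$ uses. Let $(M_x,D)$ be a partial strategy on $\ell$ uses with zero error and comb $\widehat\alpha$, where $\alpha$ is a state. For any state $\beta$ on $A^{\otimes\ell}$, put

$$N'_x:=N_x\otimes\widehat\beta+F\otimes M_x,\qquad F':=F\otimes D. \tag{7}$$

The sum of these operators is $N\otimes\widehat\beta+F\otimes\widehat\alpha$, which is a comb by the extension rule. By (2), the error equals that of $(N_x,F)$.

The choice of $\beta$ does not affect any outcome probability. It does affect the operator inequalities needed in Lemma 10.

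**Lemma 12.** *Suppose that $2\le q\le\infty$, and let $\varepsilon>0$. For some $\ell$, there are states $\alpha,\beta$ on $A^{\otimes\ell}$ and a partial strategy $(M_x,D)$ with zero error and comb $\widehat\alpha$, such that $D\le\varepsilon\widehat\beta$. If $q=\infty$, one can take $\beta=\alpha$.*

**Proof.** For one use, take $\alpha_1:=I/d$ and $M_x:=H_{x,0}/d$. By Lemma 11, the inconclusive operator satisfies

$$0\le D_1\le(I-\kappa\widehat\Pi_1)/d=s\,\widehat\beta_1,$$

where $\beta_1$ is a state and $s=1-\kappa\dim(P_1)/d<1$.

If $q=\infty$, choose instead $j$ with $P_j=P_{j+1}\ne0$. Take $\alpha_1=\beta_1:=\Pi_j/\dim P_j$ and $M_x:=H_{x,j}/\dim P_j$. Then $0\le D_1\le s\widehat\beta_1$ with $s=1-\kappa$.

In either case, combine $\ell$ copies by (7), choosing the free state to be $\alpha_1$ each time. The resulting comb is $\widehat\alpha_1^{\otimes\ell}$, and the inconclusive operator is $D_1^{\otimes\ell}\le s^\ell\widehat\beta_1^{\otimes\ell}$. Choose $\ell$ with $s^\ell\le\varepsilon$. ∎

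**Theorem 13.** *If the ensemble is not linked, then $\operatorname{Err}^{\rm gen}_n=0$ for all large $n$. If also $q=\infty$, then $\operatorname{Err}^{\rm ad}_n=0$ for all large $n$.*

**Proof.** Apply Lemma 12 with $\varepsilon=\varepsilon_0$. Then apply Lemma 10 with $W=\widehat\alpha$ and $V=\widehat\beta$. ∎

### 5.3 Doubly exponential decay

At finite depth, an adaptive strategy must accept some error. The next lemma shows that one use takes a $q$th root of the ratio between the inconclusive and conclusive operators, without adding error.

**Lemma 14.** *Suppose that $2\le q<\infty$, and set $\Gamma:=\max\{d,1/\kappa\}$. If a partial strategy on $k$ uses satisfies $F\le\lambda N$ with $\lambda\ge1$, then some partial strategy on $k+1$ uses has the same error and satisfies*

$$F'\le\Gamma\lambda^{1/q}N'.$$

**Proof.** Put $t:=\lambda^{-1/q}$, and define

$$\alpha:=\frac1z\sum_{j=0}^{q-1}t^{q-1-j}\Pi_j,\qquad M_x:=\frac1z\sum_{j=0}^{q-1}t^{q-1-j}H_{x,j},\qquad M:=\sum_xM_x.$$

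Here $z$ is chosen so that $\operatorname{Tr}\alpha=1$. Since $\Pi_{q-1}\ne0$, we have $z\ge1$.

By Lemma 11, $M\le\widehat\alpha$ and $M_xJ_x=0$. Thus $(M_x,\widehat\alpha-M)$ is a partial strategy with zero error. The lower bound in the same lemma, together with $\Pi_0=I$, gives

$$M\ge\frac\kappa z\sum_{j=0}^{q-2}t^{q-1-j}\widehat\Pi_{j+1}=\kappa t\Big(\widehat\alpha-\frac{t^{q-1}}zI\Big).$$

Consequently, $\widehat\alpha\le M/(\kappa t)+t^{q-1}I$.

Apply (7) with $\beta=I/d$, so that $N'=N\otimes I/d+F\otimes M$. Using $F\le\lambda N$ and $1/t=t^{q-1}\lambda=\lambda^{1/q}$, we obtain

$$F'\le F\otimes\widehat\alpha\le\frac1{\kappa t}F\otimes M+t^{q-1}\lambda\,N\otimes I\le\Gamma\lambda^{1/q}N'.\qquad∎$$

**Theorem 15.** *If the ensemble is not linked and $q<\infty$, then there is $n_0$ such that*

$$\operatorname{Err}^{\rm ad}_n\le\exp(-q^{\,n-n_0})\qquad\text{for all }n\ge n_0.$$

**Proof.** Fix $k\ge0$ and set $\delta:=\exp(-q^k)$. Start with the partial strategy on zero uses that guesses at random with probability $\delta$:

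$$N_x=\delta/r,\qquad F=1-\delta.$$

Its error is $\delta/r$, and $F\le\delta^{-1}N$. After $k$ applications of Lemma 14, the error is unchanged and

$$F\le\Gamma^{1+1/q+1/q^2+\cdots}\,\delta^{-1/q^k}N\le e\Gamma^2N.$$

Now apply Lemma 12 with $\varepsilon=\varepsilon_0/(e\Gamma^2)$. Its number of uses $\ell$ does not depend on $k$. Append this partial strategy by (7), using the state $\beta$ from that lemma. Then

$$F'=F\otimes D\le\varepsilon_0N\otimes\widehat\beta\le\varepsilon_0(N'+F').$$

Lemma 10(i) gives $\operatorname{Err}^{\rm ad}_{k+\ell+\nu}\le\delta$. The theorem follows with $n_0=\ell+\nu$. ∎

## 6. Two queries without causal order versus any number with it

**Proposition 16.** *The channels of Example 5 with $r=q=2$ satisfy $\operatorname{Err}^{\rm gen}_2=0$ and $\operatorname{Err}^{\rm ad}_n>0$ for every $n$.*

**Proof.** The second assertion follows from Theorem 8.

For the first, let $\sigma_z:=|0\rangle\langle0|-|1\rangle\langle1|$. For outcomes $y,y'\in\{0,1,\neg1,\neg2\}$, define an operator $W^{yy'}$ on $A_1A_2$ by

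$$\begin{aligned}4W^{yy'}:={}&2|01\rangle\langle01|+2|10\rangle\langle10|+|01\rangle\langle10|+|10\rangle\langle01|\\&+\delta_{y,1}\,|0\rangle\langle0|\otimes\sigma_z+\delta_{y',1}\,\sigma_z\otimes|0\rangle\langle0|.\end{aligned}$$

Set $W:=\sum_{y,y'}W^{yy'}\otimes|yy'\rangle\langle yy'|$. In the basis $|00\rangle,|01\rangle,|10\rangle,|11\rangle$,

$$4W^{yy'}=(\delta_{y,1}+\delta_{y',1})\oplus\begin{pmatrix}2-\delta_{y,1}&1\\1&2-\delta_{y',1}\end{pmatrix}\oplus0\ \ge0.$$

The part of $W^{yy'}$ that is independent of $y,y'$ has trace one, and $\operatorname{Tr}\sigma_z=0$. Hence (2) shows that $W$ satisfies (3).

For $y,y'\in\{0,1\}$, put $v_\pm:=u_y^\pm\otimes u_{y'}^\pm$. The quantity $4\langle v_+|W^{yy'}|v_-\rangle$ equals

- $0$ for $(y,y')=(0,0)$,
- $1-\frac12\cdot2=0$ for $(0,1)$ and $(1,0)$,
- $2-\frac12\cdot4=0$ for $(1,1)$.

Thus the vectors $(W^{yy'})^{1/2}v_+$ and $(W^{yy'})^{1/2}v_-$ are orthogonal. Let $E$ project onto the span of the first, and set

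$$T_2^{yy'}:=(W^{yy'})^{1/2}E\,(W^{yy'})^{1/2},\qquad T_1^{yy'}:=W^{yy'}-T_2^{yy'}.$$

These operators are positive semi-definite, with $T_1^{yy'}v_+=0$ and $T_2^{yy'}v_-=0$. The corresponding blocks of $J_1^{\otimes2}$ and $J_2^{\otimes2}$ are multiples of $|v_+\rangle\langle v_+|$ and $|v_-\rangle\langle v_-|$, so they contribute no error.

Every other block contains an outcome $\neg x$. Assign that block entirely to $T_x$ for one such $x$. Since $\mathcal N_x$ never outputs $\neg x$, the resulting general strategy has zero error. ∎

This is a statement within the process matrix formalism. We make no claim that $W$ can be physically realized.

## 7. Excluding several channels

In $m$-channel exclusion, with $1\le m<r$, the experimenter names $m$ hypotheses and errs if the true one is among them. The case $m=r-1$ is discrimination of $r$ channels.

**Corollary 17.** *Suppose that the channels are pairwise distinct, and let $\mathcal U$ be the family of subsets of $[r]$ of size $r-m+1$. Write $e_n^{\rm ad}$ and $e_n^{\rm gen}$ for the optimal errors of $m$-channel exclusion.*

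*If some subensemble $U\in\mathcal U$ is linked, then both errors are $\exp(-\Theta(n))$.*

*Otherwise, $e_n^{\rm gen}=0$ for large $n$. In this case, $e_n^{\rm ad}=0$ for large $n$ if every $U\in\mathcal U$ has infinite depth, and $e_n^{\rm ad}=\exp(-\exp(\Theta(n)))$ if some $U\in\mathcal U$ has finite depth.*

**Proof.** Fix either class of strategies. Let $\operatorname{Err}_n(U)$ be the antidistinguishability error of $U$ with the conditional priors.

Any $m$ hypotheses include a member of $U$, and naming that member antidistinguishes $U$. Conversely, divide the uses equally among the sets $U\in\mathcal U$, and antidistinguish each one. The excluded hypotheses then meet every $U\in\mathcal U$, so there are at least $m$ of them. These two observations give

$$\eta_{\min}\max_{U\in\mathcal U}\operatorname{Err}_n(U)\le e_n\le\sum_{U\in\mathcal U}\operatorname{Err}_{\lfloor n/|\mathcal U|\rfloor}(U).$$

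Theorem 4 now gives each assertion. ∎

## 8. Conclusion

**Summary.** Two invariants of the Kraus spaces determine the order of the optimal error for antidistinguishing finitely many finite-dimensional channels. The error exponent is finite exactly when the ensemble is linked. If it is not linked, the depth decides whether the adaptive error reaches zero, and otherwise gives the base of its doubly exponential decay. The doubly exponential regime consists of exactly those ensembles for which general strategies reach certainty and adaptive strategies cannot.

**Future directions.** The exponent in the linked case remains to be found. In regime (b), we do not know whether $-q^{-n}\ln\operatorname{Err}^{\rm ad}_n$ converges. It would also be useful to classify parallel strategies, to find the base in Corollary 17, and to decide whether a process with a unitary extension can give the separation of Proposition 16.

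## References

[AMP24] A. A. Abbott, M. Mhalla, and P. Pocreau. Quantum query complexity of Boolean functions under indefinite causal order. *Phys. Rev. Research* 6, L032020, 2024.

[BMQ21] J. Bavaresco, M. Murao, and M. T. Quintino. Strict hierarchy between parallel, sequential, and indefinite-causal-order strategies for channel discrimination. *Phys. Rev. Lett.* 127, 200504, 2021.

[CDP09] G. Chiribella, G. M. D'Ariano, and P. Perinotti. Theoretical framework for quantum networks. *Phys. Rev. A* 80, 022339, 2009.

[Chi12] G. Chiribella. Perfect discrimination of no-signalling channels via quantum superposition of causal structures. *Phys. Rev. A* 86, 040301, 2012.

[DFY09] R. Duan, Y. Feng, and M. Ying. Perfect distinguishability of quantum operations. *Phys. Rev. Lett.* 103, 210501, 2009.

[FF21] K. Fang and H. Fawzi. Geometric Rényi divergence and its applications in quantum channel capacities. *Commun. Math. Phys.* 384, 1615–1677, 2021.

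[GW07] G. Gutoski and J. Watrous. Toward a general theory of quantum games. *Proc. 39th ACM STOC*, 565–574, 2007.

[Hay09] M. Hayashi. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Trans. Inf. Theory* 55, 3807–3820, 2009.

[HHLW10] A. W. Harrow, A. Hassidim, D. W. Leung, and J. Watrous. Adaptive versus nonadaptive strategies for quantum channel discrimination. *Phys. Rev. A* 81, 032339, 2010.

[HW26] Z. Huang and M. M. Wilde. Geometric Rényi divergence and RLD Fisher information under quantum processes without definite causal order. arXiv:2610.39217.

[JMMW24] K. Ji, H. K. Mishra, M. Mosonyi, and M. M. Wilde. Barycentric bounds on the error exponents of quantum hypothesis exclusion. arXiv:2407.13728.

[MNW24] H. K. Mishra, M. Nussbaum, and M. M. Wilde. On the optimal error exponents for classical and quantum antidistinguishability. *Lett. Math. Phys.* 114, 2024. arXiv:2309.03723.

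[OCB12] O. Oreshkov, F. Costa, and Č. Brukner. Quantum correlations with no causal order. *Nat. Commun.* 3, 1092, 2012.

[PBR12] M. F. Pusey, J. Barrett, and T. Rudolph. On the reality of the quantum state. *Nat. Phys.* 8, 475–478, 2012.

[RGG+26] D. Roy, T. Gupta, P. Ghosal, S. Sen, and S. Bandyopadhyay. Quantum state exclusion with many copies. arXiv:2601.14410.

[SK66] J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, Part I. *IEEE Trans. Inf. Theory* 12, 172–182, 1966.

[Stu00] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 1228–1248, 2000.

[VR26] A. A. Vijayan and N. S. Ragini. Anti-distinguishability of quantum channels. arXiv:2611.04105.

[YZ21] N. Yu and L. Zhou. When is the Chernoff exponent for quantum operations finite? *IEEE Trans. Inf. Theory* 67, 4517–4523, 2021.

## Appendix A. Direct verification for two qubit measurements

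We show that the two devices of Section 1, which are Example 5 with $r=q=2$, satisfy

$$0<\operatorname{Err}^{\rm ad}_n\le5^{-2^{n-2}}\qquad(n\ge2).$$

**The error is positive.** Purify the strategy, and suppose that the input is $|0\rangle|\chi_0\rangle+|1\rangle|\chi_1\rangle$ under both hypotheses. If $\chi_0\ne0$, outcome $0$ leaves the memory proportional to $\chi_0$ under both. If $\chi_0=0$, outcome $1$ leaves it proportional to $\chi_1$ under both. By induction, the supports of the two final states share a nonzero vector.

**The protocol.** Stop if the device announces its label. Until then, conditioned on the recorded outcomes, the memory is in a known pure state $\phi_+$ or $\phi_-$. Put $h:=1-|\langle\phi_+|\phi_-\rangle|$. Up to phases, an isometry maps this pair to any other pair with the same $h$.

Consider the inputs

$$\sqrt{1-p}\,|1\rangle|e\rangle+\sqrt p\,|0\rangle|e_\pm\rangle,$$

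where $e,e_+,e_-$ are unit vectors with $e\perp e_\pm$ and $\langle e_+|e_-\rangle=g\in[0,1]$, and where $0<p\le1/3$. For this pair, $h=p(1-g)$.

Outcome $0$ has probability $p/5$ and leaves $e_\pm$. Outcome $1$ leaves a vector proportional to $\sqrt p\,e_\pm\pm\sqrt{(1-p)/2}\,e$. The new values of $h$ are, respectively,

$$h'=1-g,\qquad h'=\frac{2p(1+g)}{1+p}\ge\frac32p.$$

The protocol has three steps.

1. At the first use, take $g=1$ and $p=5^{-2^{n-2}}$. On outcome $0$, guess. On outcome $1$, we have $h\ge5^{-2^{n-2}}$.

2. While $h<1/5$, take $p=\frac23\sqrt h$ and $g=1-\frac32\sqrt h$. These values are admissible, and both outcomes give $h'\ge\sqrt h$. After at most $n-2$ such uses, $h\ge1/5$.

3. Now $f:=1-h\le4/5$, so $\frac32f^2\le1$. For a unit vector $e'\perp e$, map the memory to the pair
$$\phi_+=|1\rangle|e\rangle,\qquad\phi_-=f\Big(|1\rangle+\tfrac1{\sqrt2}|0\rangle\Big)|e\rangle+\sqrt{1-\tfrac32f^2}\;|1\rangle|e'\rangle,$$
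which has overlap $f$. Use the device once more. Outcome $0$ is impossible under $+$. Outcome $1$ leaves $e$ under $+$ and $e'$ under $-$. In every case, the device is identified with certainty.

An error can arise only from the guess in step 1. That guess is made with probability less than $5^{-2^{n-2}}$, which proves the claim. ∎
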